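# A SHARP INEQUALITY FOR MULTIDIMENSIONAL SCALING OF ARBITRARY DISSIMILARITIES IN EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

We determine how much fit can be lost when metric multidimensional scaling, with the unweighted least squares criterion, is confined to $n$ dimensions. Let $S_n$ be the least normalized stress in $\mathbb R^n$, and $S_\infty$ the least stress in unrestricted dimension. For every $n$ and all symmetric nonnegative dissimilarities, Euclidean or not, we prove
$$1-S_n^2\ \ge\ \kappa_n^2\,(1-S_\infty^2).$$
Here $\sqrt2\,\kappa_n$ is the largest expected distance between two i.i.d. $n$-vectors of unit second moment, which Buja, Logan, Reeds and Shepp computed in their study of null data. For example, $\kappa_3^2=8/9$. The constant is best possible in every dimension and at every level of $S_\infty$, equality being approached by i.i.d. dissimilarities. The null model is therefore least favorable among all inputs.

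The proof gives a random embedding into $\mathbb R^n$ that preserves norms in mean square and retains, in expectation, at least the fraction $\kappa_n$ of each distance. It rests on a representation of Fisher's law of the correlation coefficient by a stopped diffusion. The embedding yields a randomized polynomial-time approximation of the optimal congruence $(1-S_n^2)^{1/2}$ with ratio arbitrarily close to $\kappa_n=1-1/(8n)+O(n^{-2})$. Under the unique games conjecture, this ratio is optimal up to $o(1/n)$.

*Key words and phrases.* Multidimensional scaling, stress, maximal expected distance, Grothendieck-type inequality, correlation coefficient, Feynman–Kac formula.

## 1. Introduction.

**1.1. Overview.** Multidimensional scaling (MDS) represents $N$ objects by points whose distances approximate given dissimilarities. A poor fit has two possible sources: the data may be far from Euclidean, or the chosen dimension may be too small. This paper finds the exact extent to which the second can add to the first.

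A *dissimilarity matrix* is a nonzero symmetric $N\times N$ matrix $d$ with nonnegative entries and zero diagonal. No triangle inequality is assumed. Sums over $i,j$ include all ordered pairs, $|\cdot|$ is the Euclidean norm, and $\|d\|^2=\sum d_{ij}^2$. The least stress in dimension $n$ is given by
$$S_n^2=\min_{x_1,\dots,x_N\in\mathbb R^n}\frac{\sum(d_{ij}-|x_i-x_j|)^2}{\|d\|^2}.\tag{1.1}$$
Optimizing the scale of the configuration shows that $S_n^2=1-C_n^2$, where
$$C_n=\max_{x_1,\dots,x_N\in\mathbb R^n}\frac{\sum d_{ij}|x_i-x_j|}{\|d\|\,\big(\sum|x_i-x_j|^2\big)^{1/2}}.\tag{1.2}$$
The ratio in (1.2) is the *congruence* of the configuration, and $C_n^2$ is the share of the sum of squares explained in $n$ dimensions. We write $S_\infty$ and $C_\infty$ when the dimension is unrestricted. Dimension $N-1$ then suffices, and a minimizer is called a *full-dimensional solution*.

Buja, Logan, Reeds and Shepp (1994) asked what MDS does when the data carry no information. This led them to maximize $E|X-Y|$ over i.i.d. $X,Y\in\mathbb R^n$ with $E|X|^2\le1$. They proved that the maximum is $\sqrt2\,\kappa_n$, where
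$$\kappa_1^2=\frac23,\qquad \kappa_2^2=\frac{\pi^2}{12},\qquad \kappa_n=\frac{\Gamma(n/2)\,\Gamma(n)}{\sqrt2\,\Gamma((n+1)/2)\,\Gamma(n-1/2)}\quad(n\ge3).\tag{1.3}$$
For $n\ge3$ the maximizing law is uniform on the unit sphere. Mattner (1993) solved the problem independently, and the case $n=1$ is due to Plackett (1947).

Our main result is that these constants govern all data. For every dissimilarity matrix and every $n\ge1$,
$$C_n\ \ge\ \kappa_n\,C_\infty,\tag{1.4}$$
and $\kappa_n$ cannot be increased. We deduce (1.4) from a geometric statement. For any points $z_1,\dots,z_N$ of a Euclidean space there are random points $x_1,\dots,x_N\in\mathbb R^n$ with
$$E|x_i|^2=|z_i|^2,\qquad E|x_i-x_j|\ge\kappa_n|z_i-z_j|\quad\text{for all }i,j.\tag{1.5}$$
Because (1.5) holds pair by pair, it can be summed against arbitrary dissimilarities.

For $n\ge3$, the natural candidate is a Gaussian projection followed by restoration of each norm. It gives equality in (1.5) for orthogonal unit vectors, but it fails for unit vectors at a slightly acute angle. We mix it with a small, exactly determined proportion of independent random directions, that is, with the null solution. The main work is to show that this correction at one angle suffices at all angles.

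Section 2 derives (1.4) from the embedding, which is constructed in Sections 3 and 4. Section 5 treats sharpness and consequences, and Section 6 computational optimality. The inequality for angles is proved in Section 7.

**1.2. Background and earlier work.** Kruskal (1964) introduced stress, and (1.1) is also the minimum of the square of his stress formula one when the dissimilarities are left untransformed. De Leeuw and Stoop (1984) obtained data-independent upper bounds for nonmetric stress, where the data may be transformed to a constant. Metric MDS allows no such transformation, so the constant matrix has no evident extremal role. Damrich and Kobak (2026) showed that large matrices close to a constant have planar solutions close to the null solution.

For Euclidean data, Bartal, Fandina and Neiman (2019) proved that Gaussian projection achieves stress $O(n^{-1/2})$ and that this order is optimal; see also Bartal, Fandina and Larsen (2022). The first of these papers also treats general metrics by projecting a full-dimensional solution. Gaussian projection gives
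$$C_n^2\ge\gamma_nC_\infty^2,\qquad \gamma_n=\mu_n^2/n,\tag{1.6}$$
where $\mu_n$ is the mean length of a standard Gaussian vector in $\mathbb R^n$. This is the best earlier bound of the form (1.4) that we know. For fixed $n$, Anderson, Bakshi and Hopkins (2025) approximate the optimal stress to any additive accuracy, which is a different question from bounding its value.

Inequality (1.4) is of Grothendieck type: it compares a rank-constrained problem with its semidefinite relaxation. The plan of rounding pair by pair comes from Goemans and Williamson (1995). Normalized Gaussian projections were used by Briët, de Oliveira Filho and Vallentin (2010) for objectives linear in the inner products, where the constant is $\gamma_n$. Adding independent randomness to a rounding is related to the outward rotations of Zwick (1999). The reduction in Section 6 is that of Khot, Kindler, Mossel and O'Donnell (2007).

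**1.3. What the results mean for MDS.** The table compares (1.4) with (1.6). Its last row is the exact supremum of $S_n$ over Euclidean data of any size and dimension.

| $n$ | 1 | 2 | 3 | 4 | 5 | large $n$ |
|---|---|---|---|---|---|---|
| $\gamma_n$ | 0.637 | 0.785 | 0.849 | 0.884 | 0.905 | $\approx1-1/(2n)$ |
| $\kappa_n^2$ | 0.667 | 0.822 | 0.889 | 0.922 | 0.940 | $\approx1-1/(4n)$ |
| $(1-\kappa_n^2)^{1/2}$ | 0.577 | 0.421 | 0.333 | 0.279 | 0.244 | $\approx1/(2\sqrt n)$ |

Whatever the data, three dimensions explain at least eight ninths of the sum of squares that any number of dimensions could explain. Since $C_\infty$ is the value of a convex program, the bound can be evaluated. A reported configuration that violates it is certainly not a global optimum.

The ratio $C_n/C_\infty$ also carries information about structure. It can be close to $\kappa_n$ only if the centered full-dimensional solution consists of vectors that are, on average, nearly orthogonal (Theorem 2.2). For Euclidean data, the stress approaches its supremum if and only if the distances become constant in mean square (Corollary 5.3).

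## 2. Derivation of the stress inequality.

For points $z_1,\dots,z_N$ of a Euclidean space, put $r_i=|z_i|$ and $\delta_{ij}=|z_i-z_j|$. Let $\rho_{ij}$ be the cosine of the angle between $z_i$ and $z_j$, with $\rho_{ij}=0$ if either vector vanishes. We prove (1.5) with a remainder.

**THEOREM 2.1.** *For each $n\ge1$ there is $a_n>0$ with the following property. For any $z_1,\dots,z_N$ there are random $x_1,\dots,x_N\in\mathbb R^n$ such that $E|x_i|^2=r_i^2$ and, for all $i,j$,*
$$\delta_{ij}\,E|x_i-x_j|\ \ge\ (\kappa_n+a_n\rho_{ij}^2)\,\delta_{ij}^2+a_n(r_i-r_j)^2.\tag{2.1}$$
*If $n\ge3$, then $|x_i|=r_i$ almost surely.*

The proof is in Sections 3 and 4. We first draw the main consequence.

**THEOREM 2.2.** *Let $d$ be any dissimilarity matrix, and let $z_1,\dots,z_N$ be a full-dimensional solution with $\sum z_i=0$. Put*
$$\Theta=\frac{\sum r_ir_j\rho_{ij}^2}{N\sum r_i^2}.$$
*Then, for every $n\ge1$,*
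$$C_n\ge(\kappa_n+a_n\Theta^2)\,C_\infty .$$
*In particular, $1-S_n^2\ge\kappa_n^2(1-S_\infty^2)$.*

PROOF. Since the scale of $z$ is optimal,
$$\sum d_{ij}\delta_{ij}=\|\delta\|^2=C_\infty^2\|d\|^2>0.\tag{2.2}$$
Take $x$ from Theorem 2.1. Because $z$ is centered,
$$E\sum|x_i-x_j|^2\le2N\sum E|x_i|^2=2N\sum r_i^2=\|\delta\|^2.$$
Let $C(x)$ be the congruence of $x$, taken as $0$ if all points coincide. The Cauchy–Schwarz inequality gives
$$\sum d_{ij}E|x_i-x_j|\le\|d\|\,\|\delta\|\,\big(E\,C(x)^2\big)^{1/2}\le\|d\|\,\|\delta\|\,C_n.\tag{2.3}$$
Combining (2.1)–(2.3),
$$\frac{C_n}{C_\infty}\ge\kappa_n+a_n\frac{\sum d_{ij}\delta_{ij}\rho_{ij}^2}{\sum d_{ij}\delta_{ij}}.\tag{2.4}$$
This already proves (1.4).

It remains to bound the last quotient below by $\Theta^2$. Let $y_i=z_i\otimes z_i/r_i$, with $y_i=0$ if $r_i=0$. Let $w_{ij}=d_{ij}/\delta_{ij}$, with $w_{ij}=0$ if $\delta_{ij}=0$. The configuration $(z_i,\sqrt\varepsilon\,y_i)$ cannot have smaller stress than $z$. Differentiating at $\varepsilon=0+$, and using (2.2), we get
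$$\sum(1-w_{ij})|y_i-y_j|^2\ \ge\ 0\ =\ \sum(1-w_{ij})\delta_{ij}^2 .$$
Now $|y_i-y_j|^2-\delta_{ij}^2=2r_ir_j\rho_{ij}(1-\rho_{ij})$ and $\sum r_ir_j\rho_{ij}=0$. Since also $2r_ir_j(1-\rho_{ij})\le\delta_{ij}^2$,
$$2\sum r_ir_j\rho_{ij}^2\le-2\sum w_{ij}r_ir_j\rho_{ij}(1-\rho_{ij})\le\sum d_{ij}\delta_{ij}|\rho_{ij}|.$$
Divide by $\sum d_{ij}\delta_{ij}=2N\sum r_i^2$. Thus $\Theta$ is at most the mean of $|\rho_{ij}|$ with weights $d_{ij}\delta_{ij}$, and Jensen's inequality completes the proof. □

REMARK. The proof is constructive. The Gram matrix $B$ of a suitably scaled full-dimensional solution maximizes
$$\sum d_{ij}(B_{ii}+B_{jj}-2B_{ij})^{1/2}$$
over positive semidefinite matrices of trace at most $N$. This is a semidefinite program. For any centered approximate solution $z$, (2.1) and (2.3) give $E\,C(x)^2\ge\kappa_n^2C(z)^2$. As $C(x)\le C_\infty$, repeated sampling finds a configuration of congruence at least $(\kappa_n-\varepsilon)C_\infty$, with high probability, in time polynomial in the input size and $1/\varepsilon$.

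## 3. The case $n\ge3$.

Define
$$p_n=\frac{n-1/2}{\mu_n^2}.$$
From $\mu_{n+2}=\mu_n(n+1)/n$ we obtain
$$\frac{p_{n+2}}{p_n}=\frac{2n^3+3n^2}{2n^3+3n^2-1}>1.$$
Since $p_n\to1$, it follows that $0<p_n<1$. For example, $p_3=5\pi/16\approx0.982$.

Let $g,g'$ be jointly Gaussian standard vectors in $\mathbb R^k$ with cross-covariance $\rho I$, and let $\xi_k$ be the cosine of the angle between them. At $\rho=0$ their directions are independent and uniform. Hence
$$E_0\sqrt{1-\xi_n}=\kappa_n,\qquad n\ge3.\tag{3.1}$$
The construction depends on the following estimate, proved in Section 7.

**ANGULAR INEQUALITY.** *For each $n\ge3$ there is $b_n>0$ such that, for $-1\le\rho\le1$,*
$$E_\rho\sqrt{1-\xi_n}\ \ge\ \sqrt{1-\rho}\,\Big(\kappa_n-\kappa_n\frac{1-p_n}{2p_n}\,\rho+b_n\rho^2\Big).\tag{3.2}$$

PROOF OF THEOREM 2.1 FOR $n\ge3$. Toss one coin, with probability $p_n$ of heads.

* On heads, let $G$ be a standard Gaussian matrix with $n$ rows, and put $x_i=r_i\,Gz_i/|Gz_i|$. Put $x_i=0$ if $z_i=0$.
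* On tails, put $x_i=r_i\theta_i$, with the $\theta_i$ independent and uniform on the unit sphere of $\mathbb R^n$.

In both cases $|x_i|=r_i$. Set $a_n=\min\{p_nb_n,(1-\kappa_n)/2\}$. Inequality (2.1) is immediate if $i=j$ or $r_ir_j=0$. Otherwise write $\rho=\rho_{ij}$, and let $\xi$ be the cosine of the angle between $x_i$ and $x_j$.

By convexity of $(1-\rho)^{-1/2}$, we have $1\ge(1+\rho/2)\sqrt{1-\rho}$. Using (3.2) on heads and (3.1) on tails,
$$\begin{aligned}E\sqrt{1-\xi}&\ge\sqrt{1-\rho}\,\Big[p_n\kappa_n-\kappa_n\frac{1-p_n}{2}\rho+p_nb_n\rho^2+(1-p_n)\kappa_n\Big(1+\frac\rho2\Big)\Big]\\&\ge\sqrt{1-\rho}\,(\kappa_n+a_n\rho^2).\end{aligned}\tag{3.3}$$
The choice of $p_n$ makes the linear terms cancel.

To allow for the radii, write
$$\delta_{ij}^2=(r_i-r_j)^2+2r_ir_j(1-\rho),\qquad|x_i-x_j|^2=(r_i-r_j)^2+2r_ir_j(1-\xi).$$
The Cauchy–Schwarz inequality in $\mathbb R^2$ gives
$$\delta_{ij}|x_i-x_j|\ge(r_i-r_j)^2+2r_ir_j\sqrt{(1-\rho)(1-\xi)}.$$
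Taking expectations and applying (3.3),
$$\delta_{ij}E|x_i-x_j|\ge(r_i-r_j)^2+2r_ir_j(1-\rho)(\kappa_n+a_n\rho^2).$$
Since $1\ge\kappa_n+a_n\rho^2+a_n$, this implies (2.1). □

## 4. The cases $n=1$ and $n=2$.

These follow from dimension three.

PROOF OF THEOREM 2.1 FOR $n\le2$. Construct $x_i\in\mathbb R^3$ as in Section 3. Independently, let $\Pi$ be the orthogonal projection onto a uniformly distributed $n$-dimensional subspace of $\mathbb R^3$, which we identify with $\mathbb R^n$. Put $x_i'=\sqrt{3/n}\,\Pi x_i$.

A coordinate of a uniform point on the unit sphere of $\mathbb R^3$ is uniform on $[-1,1]$. For a unit vector $y$ we therefore have $E|\Pi y|^2=n/3$, while $E|\Pi y|$ is $1/2$ for $n=1$ and $\pi/4$ for $n=2$. So the passage from $x$ to $x'$ preserves mean squared norms, and it multiplies expected distances by $\sqrt3/2$ and $\pi\sqrt6/8$, respectively. By (1.3), these factors are exactly $\kappa_1/\kappa_3$ and $\kappa_2/\kappa_3$. Thus (2.1) holds with $a_n=a_3\kappa_n/\kappa_3$. □

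## 5. Least favorable data.

We use the fact that $|x|+|y|-|x-y|$ is a positive-definite kernel on every Euclidean space [Lévy (1937); see Buja et al. (1994), Lemma 2.2]. Call a configuration *standardized* if $\sum x_i=0$ and $\sum|x_i|^2=N$. Its congruence is then
$$\frac{\sum d_{ij}|x_i-x_j|}{\sqrt2\,N\|d\|}.\tag{5.1}$$

**LEMMA 5.1.** *For a symmetric matrix $A$ and a standardized configuration in any dimension,*
$$\Big|\sum A_{ij}|x_i-x_j|\Big|\le4N\|A\|_{\rm op}.$$

PROOF. The matrix $H_{ij}=|x_i|+|x_j|-|x_i-x_j|$ is positive semidefinite with trace at most $2N$. Hence $|\sum A_{ij}H_{ij}|\le2N\|A\|_{\rm op}$. The Cauchy–Schwarz inequality gives the same bound for $|\sum A_{ij}(|x_i|+|x_j|)|$. □

**THEOREM 5.2.** *Let $d_{ij}$, $i<j$, be i.i.d., bounded and nonnegative, with mean $m>0$. Put $c=m/(Ed_{12}^2)^{1/2}$. As $N\to\infty$,*
$$C_\infty\to c,\qquad C_n\to\kappa_nc\qquad\text{in probability}.$$

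PROOF. Let $A_{ij}=d_{ij}-m$. Independence gives $E\operatorname{tr}A^4=O(N^3)$, so $\|A\|_{\rm op}/N\to0$ in probability. Also $\|d\|/N\to m/c$. By (5.1) and Lemma 5.1, the congruence of a standardized configuration equals
$$\frac c{\sqrt2}\,N^{-2}\sum|x_i-x_j|+o_P(1),$$
uniformly over configurations and dimensions.

The mean distance here is at most $\sqrt2$, and it tends to $\sqrt2$ for the regular simplex. Thus $C_\infty\to c$. In $\mathbb R^n$ the mean distance is at most $\sqrt2\kappa_n$, by the theorem of Buja et al. applied to the empirical measure. Theorem 2.2 supplies the matching lower bound for $C_n$. □

Bernoulli variables realize every $c\in(0,1]$. So for each $s\in[0,1)$ there are data with $S_\infty\to s$ for which (1.4) becomes an equality in the limit. The constant in (1.5) is consequently sharp as well.

**COROLLARY 5.3.** *Fix $n\ge1$ and $K\ge1$. Over all dissimilarity matrices, of all sizes, that satisfy $\delta_{ij}\le d_{ij}\le K\delta_{ij}$ for some Euclidean distances $\delta_{ij}$,*
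$$\sup S_n^2=1-\frac{4K}{(1+K)^2}\,\kappa_n^2 .$$
*For $K=1$, a sequence of matrices approaches the supremum if and only if they can be rescaled so that $N^{-2}\sum(d_{ij}-1)^2\to0$.*

PROOF. From $\sum(d_{ij}-\delta_{ij})(K\delta_{ij}-d_{ij})\ge0$ we get
$$(1+K)\sum d_{ij}\delta_{ij}\ge\|d\|^2+K\|\delta\|^2\ge2\sqrt K\,\|d\|\,\|\delta\|.$$
Hence $C_\infty^2\ge4K/(1+K)^2$, and Theorem 2.2 gives the upper bound. For sharpness, apply Theorem 5.2 to dissimilarities equal to $1$ and $K$ with probabilities $K/(1+K)$ and $1/(1+K)$.

Now let $K=1$. If $N^{-2}\sum(d_{ij}-1)^2\to0$, the proof of Theorem 5.2 applies with $m=c=1$, so $C_n\to\kappa_n$.

Conversely, suppose $C_n\to\kappa_n$, and take $d=\delta$ with $z$ standardized. Theorem 2.2 gives $\Theta\to0$, so
$$N^{-2}\sum|\langle z_i,z_j\rangle|\le\Theta^{1/2}\to0.$$
Keeping the last term of (2.1) in (2.3) gives $N^{-2}\sum(r_i-r_j)^2\to0$, and hence $N^{-1}\sum|r_i^2-1|\to0$. Therefore
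$$N^{-2}\sum(d_{ij}-\sqrt2)^2\le N^{-2}\sum|d_{ij}^2-2|\to0.\qquad\square$$

The triangle inequality alone also gives a bound. Here our two estimates do not match, and we do not know the exact supremum.

**COROLLARY 5.4.** *Over all finite metric spaces,*
$$1-\tfrac78\kappa_n^2\le\sup S_n^2\le1-\tfrac23\kappa_n^2.$$

PROOF. Scale $d$ so that $\|d\|=N$. Put $m_i=N^{-1}\sum_jd_{ij}$ and $s=N^{-1}\sum m_i^2$.

Mutually orthogonal vectors of lengths $m_i$ have $\delta_{ij}\ge(m_i+m_j)/\sqrt2$ for $i\ne j$, and $\|\delta\|^2\le2sN^2$. This gives $C_\infty^2\ge s$. The vectors $N^{-1/2}(d_{i1},\dots,d_{iN})$ have $\delta_{ij}\le d_{ij}$ and $\|\delta\|^2=2(1-s)N^2$. This gives $C_\infty^2\ge2(1-s)$. Thus $C_\infty^2\ge2/3$, and Theorem 2.2 yields the upper bound.

For the lower bound, split the objects into equal groups marked by signs $\epsilon_i=\pm1$. Let distances within a group be $2$. Let distances between the groups be independently $1$ or $3$, with probabilities $3/4$ and $1/4$. Every outcome is a metric, and $\|d\|^2/N^2\to7/2$. Moreover,
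$$d_{ij}=\tfrac74+\tfrac14\epsilon_i\epsilon_j+A_{ij},\qquad\|A\|_{\rm op}=o_P(N).$$
Since $\sum\epsilon_i=0$, Lévy's theorem gives $\sum\epsilon_i\epsilon_j|x_i-x_j|\le0$. As in Theorem 5.2, $C_n^2\le\frac78\kappa_n^2+o_P(1)$. □

## 6. The limits of efficient computation.

An instance of *unique games* consists of finite sets $V,W$, a random edge $(v,w)$ of a bipartite graph on them, and a permutation $\pi_{vw}$ of $\{1,\dots,m\}$ for each edge. Its value is the maximum, over labelings $\ell$, of $P[\pi_{vw}(\ell(w))=\ell(v)]$. By splitting vertices into copies and weighting the edges, we may take $w$ to be uniform on $W$.

The conjecture of Khot (2002) states that for each $\gamma>0$ there is $m$ for which distinguishing value at least $1-\gamma$ from value at most $\gamma$ is NP-hard. A proof has been announced [OpenAI (2026)]. We keep it as a hypothesis, used only in this section.

**THEOREM 6.1.** *Assume the unique games conjecture. There are numbers $\kappa_n'=\kappa_n+o(1/n)$ such that, for each sufficiently large fixed $n$, the following problem is NP-hard: given a dissimilarity matrix, find a configuration in $\mathbb R^n$ of congruence at least $\kappa_n'C_n$.*

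Expanding the square root in (3.1) gives $\kappa_n=1-1/(8n)+O(n^{-2})$. So the algorithm of Section 2 has asymptotically the least possible loss. The theorem concerns relative error in $C_n$, and is compatible with additive approximation of the stress.

We need one published result. Let $\Omega=\{0,\dots,n\}^m$ with $n\ge2$. Let $y$ be uniform on $\Omega$, and obtain $y'$ by changing every coordinate independently to a uniformly chosen different value. For $f:\Omega\to[0,1]$, let $\operatorname{Inf}_l^{\le k}f$ be the sum of the variances of its ANOVA components that involve coordinate $l$ and have order at most $k$. These influences are convex in $f$, are at most $1$, and have sum at most $k$. Let $\Phi$ be the standard normal distribution function. Let $\Lambda(u)$ be the probability that two standard normal variables of correlation $-1/n$ both lie below $\Phi^{-1}(u)$.

Dinur, Mossel and Regev (2009) prove the following. For each $\varepsilon>0$ there are $k$ and $\beta>0$, independent of $m$, such that
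$$\max_l\operatorname{Inf}_l^{\le k}f<\beta\quad\Longrightarrow\quad E\,f(y)f(y')\ge\Lambda(Ef)-\varepsilon.\tag{6.1}$$

The function $\Lambda$ is convex, because $\Lambda'(u)=2\Phi\big(\Phi^{-1}(u)\sqrt{(n+1)/(n-1)}\big)$. Put $I=\Phi'\circ\Phi^{-1}$. The derivative of a bivariate normal distribution function in its correlation $r$ is its density. At the point in question, and for $r\le0$, this density is at most $I(u)^2/\sqrt{1-r^2}$. Thus
$$\Lambda(u)\ge u^2-\arcsin(1/n)\,I(u)^2.\tag{6.2}$$

PROOF OF THEOREM 6.1. Take $W\times\Omega$ as the set of objects. Draw $v$, then $w,w'$ conditionally independently given $v$, and then $y,y'$ as above. For $i\ne j$, let $d_{ij}$ be the probability that
$$i=(w,\ y\circ\pi_{vw}),\qquad j=(w',\ y'\circ\pi_{vw'}).$$
Each member of this random pair is uniform on the objects. Let $M(d)$ be the maximum of $\sum d_{ij}|x_i-x_j|$ over configurations in $\mathbb R^n$ with $\sum|x_i|^2\le N$. By (5.1), approximating $C_n$ is the same as approximating $M(d)$.

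*Games of value at least $1-\gamma$.* Inscribe a regular simplex with vertices numbered $0,\dots,n$ in the unit sphere. Given an optimal labeling, send $(w,y)$ to vertex $y_{\ell(w)}$. If both edges are satisfied, the two objects go to different vertices. Hence
$$M(d)\ge(1-2\gamma)\sqrt{2+2/n}.\tag{6.3}$$

*Games of value at most $\gamma$.* Consider a set containing a fraction $u$ of the objects, with indicator $f_w(y)$. Put $f_v(y)=E[f_w(y\circ\pi_{vw})\mid v]$. Call $v$ exceptional if $\operatorname{Inf}_l^{\le k}f_v\ge\beta$ for some $l$, and label it by such an $l$. By convexity, with conditional probability at least $\beta/2$, coordinate $\pi_{vw}^{-1}(l)$ has influence at least $\beta/2$ on $f_w$. Each $w$ has at most $2k/\beta$ such coordinates. Labeling $w$ by a random one shows that
$$P[v\text{ is exceptional}]\le4k\gamma/\beta^2,$$
which is at most $\varepsilon$ when $\gamma$ is small.

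By (6.1) and the convexity of $\Lambda$, both members of the pair lie in the set with probability at least $\Lambda(u)-2\varepsilon$. By (6.2), the set separates the pair with probability at most
$$2u(1-u)+2\arcsin(1/n)\,I(u)^2+\min\{4\varepsilon,\,2u,\,2(1-u)\}.\tag{6.4}$$
Here we also used the trivial bound $2\min(u,1-u)$.

Let $X,Y$ be independent, with the empirical law $P$ of a configuration satisfying $E|X|^2\le1$. For a standard Gaussian vector $g$, put $F_g(t)=P\{x:\langle x,g\rangle\le t\}$. We have
$$|x-x'|=\sqrt{\pi/2}\;E_g\!\int\big|1\{\langle x,g\rangle\le t\}-1\{\langle x',g\rangle\le t\}\big|\,dt .$$
Apply (6.4) to these half-spaces. By Chebyshev's inequality, its last term contributes at most
$$\sqrt{\pi/2}\int\min(4\varepsilon,2/t^2)\,dt\le15\sqrt\varepsilon.$$
Therefore
$$M(d)\le B_n+15\sqrt\varepsilon,\tag{6.5}$$
where
$$B_n=\sup_P\big[E|X-Y|+\arcsin(1/n)\,J(P)\big],\qquad J(P)=\sqrt{2\pi}\,E_g\!\int I(F_g(t))^2dt,$$
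and the supremum is over all laws on $\mathbb R^n$ with $E|X|^2\le1$.

*Estimation of $B_n$.* The function $I^2$ is 1-Lipschitz and vanishes at $0$ and $1$, so $0\le J(P)\le\sqrt{2\pi}\,E|\langle X,g\rangle|\le2$. Choose $P_n$ within $n^{-2}$ of the supremum. Since $B_n\ge\sqrt2\kappa_n$, we have $E|X-Y|\to\sqrt2$ under $P_n$. On the other hand,
$$E|X-Y|^2=2E|X|^2-2|EX|^2\le2.$$
It follows that $E|X|^2\to1$, that $|EX|\to0$, and that $|X-Y|^2\to2$ in $L^1$. Conditioning on $X$ shows that $|X|^2\to1$ in $L^1$, and then $\langle X,Y\rangle\to0$ in $L^1$.

As in Diaconis and Freedman (1984), $(\langle X,g\rangle,\langle Y,g\rangle)$ therefore converges in law to a pair of independent standard normals. So $E_gF_g(t)\to\Phi(t)$ and $E_gF_g(t)^2\to\Phi(t)^2$. Thus $E_g|F_g(t)-\Phi(t)|$ tends to zero, and it is bounded by $\min(1,2/t^2)$. By dominated convergence,
$$J(P_n)\to\sqrt{2\pi}\int\Phi'(t)^2dt=1/\sqrt2.$$
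Hence $B_n\le\sqrt2\,\big(\kappa_n+1/(2n)\big)+o(1/n)$, and
$$\kappa_n':=\max\big\{\kappa_n,\ B_n/\sqrt{2+2/n}\big\}+n^{-2}=\kappa_n+o(1/n).$$
Choose $\varepsilon$, and then $\gamma$, small enough. An algorithm of ratio $\kappa_n'$ then distinguishes (6.3) from (6.5). □

## 7. Proof of the angular inequality.

Fix $n\ge3$. Throughout, $k$ ranges over $n,n+2,n+4,\dots$, and $\lambda_k=k(k-1)$. Let $Z$ be the diffusion
$$dZ_t=\sqrt2\,dB_t+\tanh Z_t\,dt,$$
whose generator is $L\phi(z)=\phi''(z)+\tanh z\,\phi'(z)$. We write $E^\zeta$ for expectation when $Z_0=\zeta$. Let $e_k$ be exponential variables of rates $\lambda_k$, independent of each other and of the Brownian motion $B$. Put $\tau_k=e_k+e_{k+2}+\cdots$. Then
$$E\tau_k\le\frac1{2\cdot3}+\frac1{4\cdot5}+\cdots=1-\log2<\frac13.\tag{7.1}$$

**LEMMA 7.1.** *If $Z_0=\zeta$, then $\tanh Z_{\tau_k}$ has the law of $\xi_k$ at correlation $\rho=\tanh\zeta$.*

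REMARK. The diffusion $Z$ is the signed distance from a geodesic of a Brownian motion in the hyperbolic plane. The lemma parallels the product formula of Berezin (1975) for a related kernel on that plane.

PROOF OF LEMMA 7.1. The variable $\xi_k$ is distributed as the correlation coefficient of a normal sample of size $k+1$. By the formula of Fisher (1915), $\tanh^{-1}\xi_k$ has density
$$f_k(\zeta,z)=\frac{k-1}{2\pi}\cosh z\int_{-\infty}^\infty h^{-k}\,dw,\qquad h=\cosh\zeta\cosh z\cosh w-\sinh\zeta\sinh z.\tag{7.2}$$
Let $\Delta=\partial_\zeta^2+\tanh\zeta\,\partial_\zeta+\operatorname{sech}^2\zeta\,\partial_w^2$. Direct differentiation gives
$$\Delta h=2h,\qquad h_\zeta^2+\operatorname{sech}^2\zeta\,h_w^2=h^2-1.$$
Consequently,
$$\Delta h^{-k}=k(k-1)h^{-k}-k(k+1)h^{-k-2}.$$

For bounded continuous $\phi$, put $T_k\phi(\zeta)=\int f_k(\zeta,z)\phi(z)\,dz$. Since $|h_\zeta|\le h$ and $h_{\zeta\zeta}=h$, we may differentiate twice under the integrals, and the derivatives are bounded. The term in $\partial_w^2$ integrates to zero. We obtain
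$$(\lambda_k-L)T_k\phi=\lambda_kT_{k+2}\phi .$$
Itô's formula now gives $T_k\phi(\zeta)=E^\zeta\,T_{k+2}\phi(Z_{e_k})$. Iterating with the Markov property,
$$T_k\phi(\zeta)=E^\zeta\,T_{k+2j+2}\phi\big(Z_{e_k+e_{k+2}+\cdots+e_{k+2j}}\big).$$
By the law of large numbers, $T_l\phi\to\phi$ locally uniformly as $l\to\infty$. Let $j\to\infty$ and use bounded convergence. □

We next apply the lemma to $u(z)=\sqrt{1-\tanh z}$. This function satisfies
$$\frac{u'}u=-\frac{1+\tanh z}2,\qquad Lu=-\frac14\operatorname{sech}^2z\cdot u.$$
Hence
$$\frac{u(Z_t)}{u(Z_0)}\exp\Big(\frac14\int_0^t\operatorname{sech}^2Z_s\,ds\Big)$$
is a martingale, bounded on bounded time intervals. Under the change of measure that it defines, the drift of $Z$ becomes $\tanh z+2u'/u=-1$.

Put
$$Y_s=\sqrt2B_s-s,\qquad W_t(\zeta)=\frac14\int_0^t\operatorname{sech}^2(\zeta+Y_s)\,ds.$$
Girsanov's theorem then says that, for every bounded functional $\Psi$ of the path up to time $t$,
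$$E^\zeta[u(Z_t)\Psi(Z)]=u(\zeta)\,E\big[e^{-W_t(\zeta)}\Psi(\zeta+Y)\big].\tag{7.3}$$
With $\tau=\tau_n$ and $\rho=\tanh\zeta$, Lemma 7.1 gives
$$R(\rho):=\frac{E_\rho\sqrt{1-\xi_n}}{\sqrt{1-\rho}}=E\,e^{-W_\tau(\zeta)}.\tag{7.4}$$
The correlation now enters only through a translation of the path.

By convexity of the exponential,
$$e^{-W_\tau(\zeta)}\ge e^{-W_\tau(0)}\big(1+W_\tau(0)-W_\tau(\zeta)\big).\tag{7.5}$$
For a real variable $y$, write
$$\eta=\tanh y,\qquad v=\frac{1-\eta^2}{1+\rho\eta}.$$
The addition formula reads $\tanh(\zeta+y)=\eta+\rho(1-\eta^2)-\rho^2\eta v$. Differentiating it in $y$,
$$\operatorname{sech}^2y-\operatorname{sech}^2(\zeta+y)=2\rho\,\eta(1-\eta^2)+\rho^2(\eta v)'.$$
Define a finite measure $\nu$, which does not depend on $\rho$, by
$$\nu(\phi)=E\Big[e^{-W_\tau(0)}\int_0^\tau\phi(Y_s)\,ds\Big].$$
Since $R(0)=\kappa_n$, (7.4) and (7.5) yield
$$R(\rho)\ge\kappa_n+\frac\rho2\,\nu\big(\eta(1-\eta^2)\big)+\frac{\rho^2}4\,\nu\big((\eta v)'\big).\tag{7.6}$$

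**LEMMA 7.2.** *There is $b_n>0$ such that $\nu\big((\eta v)'\big)\ge4b_n$ for all $-1<\rho<1$.*

PROOF. By (7.3), $\nu(\phi)=E^0\big[u(Z_\tau)\int_0^\tau\phi(Z_s)\,ds\big]$. Split the time integral over the intervals $(\tau_{k+2},\tau_k)$, whose lengths are $e_k$. If $e,e'$ are independent exponential variables of rate $\lambda$, then, for bounded $F$,
$$E\int_0^eF(s,e-s)\,ds=\lambda^{-1}E\,F(e,e').$$
Apply this identity on each interval. The elapsed time becomes a copy of $\tau_k$, and the remaining time becomes an independent copy of $\sigma_k=e_n+e_{n+2}+\cdots+e_k$. The Markov property and Lemma 7.1 give
$$\nu(\phi)=\sum_k\frac1{\lambda_k}\int\phi(y)\,U_k(y)\,f_k(0,y)\,dy,\qquad U_k(y)=E^yu(Z_{\sigma_k}).$$
By (7.2), $f_k(0,y)$ is proportional to $\operatorname{sech}^{k-1}y$. Integration by parts therefore gives
$$\nu\big((\eta v)'\big)=\sum_k\frac1{\lambda_k}\int v\,\big[(k-1)\eta^2U_k-\eta U_k'\big]\,f_k(0,y)\,dy.\tag{7.7}$$

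By (7.3), $U_k=uQ_k$, where $Q_k(y)=E\,e^{-W_{\sigma_k}(y)}$. Both $\operatorname{sech}^2$ and its derivative are bounded by $1$ in absolute value. Since $\sigma_k\le\tau$, (7.1) implies
$$\tfrac{11}{12}\le Q_k\le1,\qquad|Q_k'|\le\tfrac1{12}.$$
We treat the two half-lines in (7.7) separately.

For $y>0$ we have $U_k'/U_k\le-\frac12+\frac1{11}<0$ and $v\ge1-\eta$. All contributions from this half-line are thus nonnegative. The one with $k=n$ is at least
$$4b_n:=\frac{11}{12n}\int_0^\infty\eta^2(1-\eta)^{3/2}f_n(0,y)\,dy>0.$$

For $y<0$, put $t=-\eta\in(0,1)$. Here $1\le u\le\sqrt2$ and $|u'|=\frac12(1-t)\sqrt{1+t}\le\frac12$. Hence
$$U_k\ge\tfrac{11}{12},\qquad U_k'\ge-\tfrac12-\tfrac{\sqrt2}{12}>-\tfrac{11}{12}.$$
The bracket in (7.7) is therefore at least $\frac{11}{12}\,t\,((k-1)t-1)$. This lower bound changes sign once, from negative to positive, at $t_0=1/(k-1)$.

Write $v=(1-t)q(t)$, where $q(t)=(1+t)/(1-\rho t)$ is positive and increasing. Replacing $q(t)$ by $q(t_0)$ can only decrease the lower bound for the integrand. In the variable $t$, the measure $f_k(0,y)\,dy$ is a positive multiple of $\omega(t)\,dt$, where $\omega(t)=(1-t^2)^{(k-3)/2}$. So it suffices to show that
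$$\int_0^1t(1-t)\big((k-1)t-1\big)\,\omega(t)\,dt\ge0.$$
Use $(k-1)t\,\omega=-\big((1-t^2)\omega\big)'$ and integrate by parts twice. The integral equals
$$\int_0^1(1-3t+2t^3)\,\omega(t)\,dt=-\frac12\int_0^1t(1-t)^2(2+t)\,\omega'(t)\,dt.$$
This is nonnegative because $\omega$ is nonincreasing when $k\ge3$. □

By (7.6) and Lemma 7.2, there is a constant $\alpha$ such that
$$R(\rho)\ge\kappa_n+\alpha\rho+b_n\rho^2,\qquad-1<\rho<1.$$
Equality holds at $\rho=0$, where $R$ is differentiable. Therefore $\alpha=R'(0)$, and it remains to compute this derivative.

The score of the joint density of $(g,g')$ at $\rho=0$ is $\langle g,g'\rangle=|g|\,|g'|\,\xi_n$, and these three factors are then independent. Thus
$$\frac d{d\rho}E_\rho\sqrt{1-\xi_n}\,\Big|_{\rho=0}=\mu_n^2\,E_0\big[\xi_n\sqrt{1-\xi_n}\big].$$
At $\rho=0$, the variable $(1-\xi_n)/2$ has the beta law with both parameters $(n-1)/2$. Weighting by $\sqrt{1-\xi_n}$ raises the first parameter to $n/2$, which makes the mean of $\xi_n$ equal to $-1/(2n-1)$. The last display is therefore $-\mu_n^2\kappa_n/(2n-1)=-\kappa_n/(2p_n)$, and
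$$R'(0)=\frac{\kappa_n}2-\frac{\kappa_n}{2p_n}=-\kappa_n\frac{1-p_n}{2p_n}.$$
This proves (3.2) for $|\rho|<1$. The endpoints follow by continuity. □
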